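# The cost of perfect, approximate and unbiased posterior simulation in strongly mixing hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, how many model calls are needed to simulate the joint posterior of the parameter and the states of a hidden Markov model with $T$ observations. The model is strongly mixing and twice differentiable in a parameter of fixed dimension on a compact convex set, with known bounds. The prior and the data are otherwise arbitrary. A call simulates a state or returns a weight as a function of the parameter, and computation on the parameter space is not counted. For every total variation error $\delta\in[0,2^{-8}]$, the optimal expected cost over the models with a given likelihood is of order $T+T^2r_\delta^2$, where $r_\delta$ is an explicit tail radius of the parameter posterior. The lower bound requires a fixed margin in the known bounds. For perfect sampling, the radius is the sub-Gaussian one. For unbiased estimation with uniformly bounded variance, the same formula holds with the sub-exponential radius. Perfect sampling can therefore cost order $\sqrt T$ times as much as unbiased estimation, and never more. This gap occurs for typical data when two equally misspecified models are compared.

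## 1. Introduction

Couplings of conditional particle filters give unbiased estimators of smoothing expectations in hidden Markov models (HMMs), as Jacob, Lindsten and Schön (2020) showed using the device of Glynn and Rhee (2014). Lee, Singh and Vihola (2020) added backward sampling and proved that, under strong mixing, the number of particles need not grow with the record length $T$. Karjalainen, Lee, Singh and Vihola (2023) reduced the bound on the total cost from $O(T^2)$ to $O(T\log T)$. Perfect samplers of the state path have also been studied (Andrieu, Chopin, Doucet and Rubenthaler, 2012; Chan, 2026), and Lee, Doucet and Łatuszyński (2014) gave one with expected cost $O(T^2)$.

Lee et al. (2020) motivate unbiasedness partly by parameter estimation. They also observe that, after a long enough burn-in, their estimator has nearly the variance of a perfect sample. This suggests two questions. What do unbiased estimation and perfect sampling cost when the parameter is unknown? Do they cost the same?

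Existing results concern particular algorithms. Particle marginal Metropolis–Hastings (Andrieu, Doucet and Holenstein, 2010) is usually run at cost $O(T^2)$ per iteration, and it can be de-biased by coupling (Middleton, Deligiannidis, Doucet and Jacob, 2020). Deligiannidis, Doucet and Pitt (2018) and Yıldırım, Andrieu and Doucet (2018) obtain cheaper iterations by exploiting posterior concentration at rate $T^{-1/2}$.

We answer both questions for all algorithms that access the model through calls. The model is strongly mixing and twice differentiable in the parameter, with known bounds, and the parameter space is compact, convex and of fixed dimension. We assume no identifiability, unimodality or stationarity, and the prior is arbitrary. Theorem 6 shows that sampling with total variation error $\delta\le 2^{-8}$ costs
$$T+T^2r_\delta^2$$
up to constants, where $r_\delta$ measures the tails of the parameter posterior. The lower bound holds separately for each likelihood that leaves a margin in the known bounds, even against algorithms designed for that likelihood. As $\delta$ decreases to zero, $r_\delta$ moves from the sub-exponential to the sub-Gaussian radius. Unbiased estimation with bounded variance lies at the first end of this scale, and perfect sampling at the second. Their costs can be $T$ and $T^{3/2}$ for the same posterior (Corollary 7).

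These results count model calls, and a weight call returns a function of the parameter. We do not bound the arithmetic performed on the parameter space.

The main methodological ingredient is a perfect sampler which attains the optimal order without tuning (Theorem 12). It is based on the Poisson estimator (see Beskos, Papaspiliopoulos, Roberts and Fearnhead, 2006). At the sample sizes we can afford, that estimator is too large on rare events to serve as an acceptance probability. We thin the Poisson process so that discarding those events multiplies the mean by a factor which does not depend on the parameter. The truncation then causes no bias.

The closest complexity result that we know is due to Chen, Chewi, Daskalakis and Rakhlin (2026). They sample a target with log-Sobolev constant $C_{\rm LSI}$ from stochastic gradients, using clipped Poisson estimators. In our scaling, the noise contributes $T^2C_{\rm LSI}$ queries, times logarithmic factors that diverge as $\delta\to0$. Their method uses only pointwise queries and is computationally efficient. Our bounds need no functional inequality, include $\delta=0$, and match posterior by posterior. Worst-case lower bounds for stochastic gradient samplers appear in that paper and in Chatterji, Bartlett and Long (2022). Zhang, Cooper and De Sa (2020) use auxiliary Poisson variables in exact minibatch Metropolis–Hastings, and bound the batch size of one step from below.

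## 2. Notation and preliminaries

Let $\Theta\subset\mathbb R^d$ be compact and convex, with non-empty interior and Euclidean diameter at most one. The prior $\varpi$ is any probability measure on $\Theta$. We write $Q(f)=\int f\,\mathrm dQ$ and $\|\nabla f\|=\sup_{\theta\in\Theta}|\nabla f(\theta)|$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $\log_+=0\vee\log$.

A *model* consists of probability measures $\nu_1,\dots,\nu_T$ on a standard Borel space $\mathsf X$ and measurable weights $q_t^\theta(x_{t-1},x_t)$, where $q_1^\theta$ depends on $x_1$ only. The joint posterior is
$$\pi(\mathrm d\theta,\mathrm dx_{1:T})\propto\varpi(\mathrm d\theta)\prod_{t=1}^Tq_t^\theta(x_{t-1},x_t)\,\nu_t(\mathrm dx_t).$$
The log-likelihood and the parameter posterior are
$$\ell(\theta)=\log\int\prod_{t=1}^Tq_t^\theta(x_{t-1},x_t)\,\nu_t(\mathrm dx_t),\qquad \Pi(\mathrm d\theta)\propto e^{\ell(\theta)}\varpi(\mathrm d\theta).$$
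An HMM with transition densities $f_t^\theta$ and observation densities $g_t^\theta$ corresponds to
$$q_t^\theta(x_{t-1},x_t)\propto f_t^\theta(x_t\mid x_{t-1})\,g_t^\theta(y_t\mid x_t)/\nu_t(x_t).$$

Fix $\epsilon\in(0,1/3)$ and $\kappa>1$.

**Assumption 1** (Strong mixing). $\epsilon\le q_t^\theta(x,x')\le1$ for all $t,\theta,x,x'$.

**Assumption 2** (Smoothness). Each map $\theta\mapsto\log q_t^\theta(x,x')$ is twice continuously differentiable. On $\Theta$, its gradient and the operator norm of its Hessian are bounded by $\kappa$.

Let $\mathcal M(\epsilon,\kappa)$ be the class of models, on any state space, which satisfy both assumptions. Throughout, $C$ denotes a finite constant which depends only on $(\epsilon,\kappa)$ and may change between occurrences.

An algorithm knows $T,\Theta,\varpi,\epsilon$ and $\kappa$. A *call* either draws a state from some $\nu_t$, or returns the function $\theta\mapsto q_t^\theta(x,x')$ for a chosen $(t,x,x')$. The *cost* is the number of calls plus $T$, the latter for writing down a path.

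**Remark 3.** The strong mixing condition of Lee et al. (2020) implies Assumption 1 when its bounds are uniform in $t$ and $\theta$ and also cover the initial density. One takes $\nu_t$ to be the normalised dominating measure. If $\log q_t^\theta(x,x')=\langle a(\theta),b_t(x,x')\rangle$ with $a$ known, as in a curved exponential family, then a weight call is one evaluation of the sufficient statistic $b_t$.

**Definition 4.** The following properties are required for every model in $\mathcal M(\epsilon,\kappa)$.

(i) A *$\delta$-sampler* halts almost surely, and its output $S$ satisfies $|\mathbb P(S\in E)-\pi(E)|\le\delta$ for all measurable $E$. A $0$-sampler is called *perfect*.

(ii) An *unbiased estimator* halts almost surely and outputs a signed measure $\hat\mu$ with finite support. It satisfies $\mathbb E\hat\mu(h)=\pi(h)$ and $\mathbb E[\hat\mu(h)^2]\le2$ for all measurable $h$ with $|h|\le1$.

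The *cost at $\ell$* of an algorithm is the supremum of its expected cost over the models in $\mathcal M(\epsilon,\kappa)$ whose log-likelihood equals $\ell$ up to an additive constant. We write $\mathcal C_\delta(\ell)$ for the infimum of this cost over all $\delta$-samplers, and $\mathcal C_{\rm unb}(\ell)$ for the infimum over all unbiased estimators.

**Definition 5** (Tail radius). Let $\delta_*=2^{-8}$. For $\delta\in[0,\delta_*]$, put $L=\log(1/\delta)\in(5,\infty]$ and
$$H_\delta(x)=x^2\wedge(\sqrt L\,x),\qquad x\ge0,$$
with $H_0(x)=x^2$. For a probability measure $Q$ on $\Theta$, define
$$r_\delta(Q)=\inf\Big\{s>0:\ \int e^{H_\delta(|\theta-z|/s)}Q(\mathrm d\theta)\le2\ \text{ for some }z\in\Theta\Big\}.$$
We abbreviate $r_\delta=r_\delta(\Pi)$ and $r_*=r_{\delta_*}$.

Thus $r_0$ is the sub-Gaussian Orlicz radius of $\Pi$, and $r_*$ is equivalent to the sub-exponential one. We always have $r_*\le r_\delta\le r_0<2$.

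## 3. Complexity of posterior simulation

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Let $T\ge1$, let $\varpi$ be any prior, and let $\ell$ be the log-likelihood of a model in $\mathcal M(3\epsilon,\kappa-1)$.*

*(i) For every $\delta\in[0,\delta_*]$,*
$$cd^{-2}\,(T+T^2r_\delta^2)\le\mathcal C_\delta(\ell)\le Cd\,(T+T^2r_\delta^2).$$

*(ii) For unbiased estimation,*
$$cd^{-2}\,(T+T^2r_*^2)\le\mathcal C_{\rm unb}(\ell)\le Cd\,(T+T^2r_*^2).$$

*The upper bounds hold for the log-likelihood of every model in $\mathcal M(\epsilon,\kappa)$.*

*Proof.* The upper bound for $\delta=0$ is Theorem 12. The other upper bounds follow from Theorem 15 with $s=r_\delta\vee T^{-1/2}$, where $\delta=\delta_*$ in case (ii). The lower bounds are Theorem 18. ∎

**Corollary 7.** *In the setting of Theorem 6,*
$$\mathcal C_{\rm unb}(\ell)\le\mathcal C_0(\ell)\le Cd^3\sqrt T\;\mathcal C_{\rm unb}(\ell).$$
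*The order $\sqrt T$ is attained with $d=1$.*

*Proof.* The point mass at a perfect sample is an unbiased estimator, which gives the first inequality. For $\rho\in[0,1]$ we have $\rho^2/(s^2\vee s)\le H_{\delta_*}(\rho/s)$, so $r_0^2\le r_*^2+r_*$. Also $2T^2r_*\le\sqrt T(T+T^2r_*^2)$. Theorem 6 now gives the second inequality. Example 19 attains the order. ∎

**Remark 8.** A single perfect sampler attains the upper bound for all $\ell$. The other algorithms have one tuning parameter, a scale $s$, which affects their cost but not their validity. The default $s=T^{-1/2}$ loses at most a factor $O(\log\log T)$.

## 4. Perfect sampler

Our algorithms access the model only through the following lemma, which is proved in Appendix A.

**Lemma 9.** *Suppose that Assumptions 1 and 2 hold.*

*(i) For any given $\theta$, an exact draw from $\pi(\mathrm dx_{1:T}\mid\theta)$ can be made with at most $CT$ expected calls.*

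*(ii) There is a number $A\in[T,CT]$, depending only on $(T,\epsilon,\kappa)$, and a random function $Y\in C^2(\Theta)$ with $A\,\mathbb EY(\theta)=\ell(\theta)$ for all $\theta$. The gradient and the Hessian of $Y$ are always bounded in norm by one. Generating $Y$ takes at most $C$ expected calls.*

For independent copies $Y_1,Y_2,\dots$ of $Y$, define the surrogate log-likelihood and posterior
$$\ell_n=\frac An\sum_{i=1}^nY_i,\qquad\Pi_n(\mathrm d\theta)\propto e^{\ell_n(\theta)}\varpi(\mathrm d\theta).$$

**Lemma 10.** *There is an absolute constant $K\ge1$ such that, for all $n\ge1$ and $x\ge1$,*
$$\mathbb P\Big(\Big\|\nabla\sum_{i=1}^n(Y_i-\mathbb EY)\Big\|>K\sqrt{ndx}\Big)\le e^{-x}.$$
*Equivalently, $\|\nabla(\ell_n-\ell)\|\le KA\sqrt{dx/n}$ with probability at least $1-e^{-x}$.*

*Proof.* The norm is the supremum of the centred process $\sum_i\langle v,\nabla(Y_i-\mathbb EY)(\theta)\rangle$ over $\theta\in\Theta$ and $|v|\le1$. This process vanishes at $v=0$. Each map $(\theta,v)\mapsto\langle v,\nabla Y_i(\theta)\rangle$ is 1-Lipschitz for the metric $|\theta-\theta'|+|v-v'|$. By Hoeffding's lemma, the process has sub-Gaussian increments with respect to $\sqrt n$ times this metric.

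The index set has diameter at most 3, and its $\eta$-packing numbers are at most $(K'/\eta)^{2d}$ for an absolute $K'$. Dudley's entropy bound therefore shows that the expected supremum is at most an absolute multiple of $\sqrt{nd}$. Replacing one $Y_i$ changes the supremum by at most 2. By the bounded differences inequality, it exceeds its mean by $\sqrt{2nx}$ with probability at most $e^{-x}$. For both inequalities, see Boucheron, Lugosi and Massart (2013, Corollary 13.2 and Theorem 6.2). ∎

**Lemma 11.** *Let $Q$ and $Q'\propto e^gQ$ be probability measures on $\Theta$. Suppose that $|g-g(z)|\le a+V/4$ for some $z\in\Theta$, $a\ge0$ and bounded $V\ge0$. Then $Q'(e^{V/2})\le e^{2a}Q(e^V)$.*

*Proof.* We may take $g(z)=0$. Jensen's inequality gives $Q(e^g)\ge e^{-a}Q(e^V)^{-1/4}$ and $Q(e^{g+V/2})\le e^aQ(e^V)^{3/4}$. Divide the second bound by the first. ∎

Algorithm 1 makes one attempt at a draw from $\Pi$, using a guess $s\ge T^{-1/2}$ of the posterior scale.

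---

**Algorithm 1.** Trial$(s)$.

1. Set $n=\lceil144K^2dA^2s^2\rceil$ and generate a pilot surrogate $\ell_n$.
2. Let $z$ minimise $\int e^{|\theta-z|^2/s^2}\Pi_n(\mathrm d\theta)$ over $\Theta$.
3. Draw $\theta$ from the law proportional to $e^{|\theta-z|^2/s^2}\Pi_n(\mathrm d\theta)$.
4. Generate a Poisson$(2n)$ number of fresh copies $Y_i'$ of $Y$. Put
$$Z_i=Y_i'-\ell_n/A,\qquad a_i=\frac An\big(Z_i(\theta)-Z_i(z)\big).$$
5. Keep each index $i$ independently with probability $(1-a_i)/2$. Let $I$ be the set of kept indices.
6. Reject unless
$$|I|\le8n\qquad\text{and}\qquad\Big\|\nabla\sum_{i\in I}Z_i\Big\|\le12K\sqrt{nd}.\tag{1}$$
7. Accept $\theta$ with probability $e^{-1-|\theta-z|^2/s^2}\prod_{i\in I}(1-a_i)^{-1}$.

---

**Theorem 12.** *Run independent trials with $s^2=1.02^j/T$, for $j=0,1,\dots$, until one accepts a value $\theta$. Then draw the path given $\theta$ by Lemma 9(i). This is a perfect sampler. For every prior and every model in $\mathcal M(\epsilon,\kappa)$, its expected cost is at most $Cd(T+T^2r_0^2)$.*

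The next lemma is the key step. It requires nothing of the pilot or of the guess $s$.

**Lemma 13.** *The probabilities in Algorithm 1 lie in $[0,1]$. Conditionally on acceptance, $\theta$ has law $\Pi$.*

*Proof.* Since $A\ge T$ and $s^2\ge1/T$, we have $n\ge144A$. Also $\|\nabla Z_i\|\le2$, so
$$|a_i|\le2A|\theta-z|/n\le1/2.$$
Write $x=|\theta-z|/s$. We have $-\log(1-a)\le a+a^2$ for $|a|\le1/2$. Hence, on the event (1),
$$\log\prod_{i\in I}(1-a_i)^{-1}\le12KA\sqrt{\frac dn}\,|\theta-z|+\frac{32A^2}n|\theta-z|^2\le x+\frac{x^2}2\le1+x^2.$$
This proves the first claim.

Now condition on the pilot and on $\theta$. Let $P$ be the law of $Z_i$, which does not depend on $\theta$, and write $a_i=a(Z_i)$. The kept functions form a Poisson process with intensity $n(1-a)P$. With respect to the Poisson process of intensity $nP$, its law has density
$$e^{nP(a)}\prod_{i\in I}(1-a_i).$$
This follows by conditioning on the number of points. Put $g=\ell-\ell_n$, so that $nP(a)=g(\theta)-g(z)$. The product in line 7 cancels the product in the density, and so
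$$\mathbb E\Big[\mathbb I\{(1)\text{ holds}\}\prod_{i\in I}(1-a_i)^{-1}\;\Big|\;\ell_n,\theta\Big]=\sigma\,e^{g(\theta)-g(z)}.$$
Here $\sigma$ is the probability that a Poisson process of intensity $nP$ satisfies (1). Condition (1) does not involve $\theta$, so neither does $\sigma$. Consequently,
$$\mathbb P(\theta\in\mathrm d\theta,\ \text{accept}\mid\ell_n)=\frac{e^{-1}\,\sigma\,e^{g(\theta)-g(z)}\,\Pi_n(\mathrm d\theta)}{\int e^{|\theta'-z|^2/s^2}\Pi_n(\mathrm d\theta')}.\tag{2}$$
For every pilot, this is a multiple of $\Pi(\mathrm d\theta)$. ∎

**Lemma 14.** *If $s^2>2r_0^2$, then Algorithm 1 accepts with probability at least $1/25$.*

*Proof.* By Lemma 10, with probability at least $1-e^{-1}$ the pilot satisfies
$$\|\nabla g\|\le KA\sqrt{d/n}\le1/(12s).$$
Fix such a pilot. We bound the three factors in the total mass of (2).

Choose $z_*$ such that $V=2|\theta-z_*|^2/s^2$ satisfies $\Pi(e^V)\le2$. Since $x/12\le1/288+x^2/2$, Lemma 11 gives $\Pi_n(e^{V/2})\le2e^{1/144}\le3$. By the choice of $z$, the denominator of (2) is at most 3.

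Jensen's inequality then gives $\int|\theta-z|\,\Pi_n(\mathrm d\theta)\le s\sqrt{\log3}$. A second application gives
$$\Pi_n(e^{g-g(z)})\ge e^{-\sqrt{\log3}/12}\ge0.9.$$

Finally, a Poisson process of intensity $nP$ has $m\le8n$ points with probability at least $7/8$. Given such an $m$,
$$\sum_{i=1}^mZ_i=\sum_{i=1}^m(Y_i'-\mathbb EY)+\frac mA\,g.$$
The gradient of the last term is bounded by $8K\sqrt{nd}$. By Lemma 10, that of the first sum on the right is bounded by $4K\sqrt{nd}$, except with probability at most $e^{-2}$. Hence $\sigma\ge7/8-e^{-2}\ge0.7$.

The acceptance probability is thus at least $(1-e^{-1})\,e^{-1}(0.7)(0.9)/3>1/25$. ∎

*Proof of Theorem 12.* Trial $j$ uses $3n$ copies of $Y$ on average, and so at most $CdT\,1.02^j$ expected calls. Let $j_*$ be the first $j$ with $1.02^j>2Tr_0^2$. By Lemma 14, trial $j_*+m$ is run with probability at most $(24/25)^m$. Since $1.02\cdot24/25<1$, the expected number of calls in all trials is at most
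$$CdT\,1.02^{j_*}\le Cd(T+T^2r_0^2).$$
The path adds at most $CT$ expected calls. The output is exact by Lemmas 13 and 9(i). ∎

## 5. Approximate samplers and unbiased estimators

The perfect sampler pays for distant regions of tiny posterior mass. If an error is allowed, we can verify that a ball carries almost all of the mass, and then sample exactly inside it. Algorithm 2 produces a sequence of such balls. Here $\delta\in(0,\delta_*]$, $L=\log(1/\delta)$ and $s\ge T^{-1/2}$.

---

**Algorithm 2.** Balls$(s,\delta)$.

Set $i=1$. For levels $k=1,2,\dots$:

1. Set $s_k=2^{k-1}s$, $\lambda_k=\sqrt L/s_k$ and $\Lambda_k=iL+\log k$.
2. Generate a fresh surrogate $\ell_n$ with $n=\lceil128K^2dA^2\Lambda_k/\lambda_k^2\rceil$.
3. Let $z$ be the minimiser of least norm of $\int e^{\lambda_k|\theta-z|/2}\Pi_n(\mathrm d\theta)$ over $\Theta$.
4. If the minimum is at most $e^{2\Lambda_k}$, the level *passes*. In that case, output
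$$B_i=\{\theta\in\Theta:\lambda_k|\theta-z|\le16\Lambda_k\}$$
and increase $i$ by one.

---

Every level with $\lambda_k\le4L$ passes, so all the balls are defined. Markov's inequality gives $\Pi_n(B_i^c)\le e^{-6\Lambda_k}<1$, so $\varpi(B_i)>0$. We can therefore draw from $\pi_i:=\pi(\,\cdot\mid\theta\in B_i)$ by applying Theorem 12 to the prior $\varpi(\,\cdot\mid B_i)$. Only the balls that are needed are generated.

The approximate sampler returns a draw from $\pi_1$.

The unbiased estimator has the single-term form of Rhee and Glynn (2015), and uses $\delta=\delta_*$. Draw an index $J$, independently of the balls, with $\mathbb P(J=i)=p_i:=7\cdot8^{-i}$ for $i\ge1$. Given $J$ and the balls, draw independently $S_1\sim\pi_1$, $S\sim\pi_{J+1}$ and $\tilde S\sim\pi_J$. Set $D=0$ if the parameters of $S$ and $\tilde S$ both lie in $B_J\cap B_{J+1}$, and $D=1$ otherwise. Output
$$\hat\mu(h)=h(S_1)+\frac D{p_J}\big[h(S)-h(\tilde S)\big].\tag{3}$$

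**Theorem 15.** *For every $s\ge T^{-1/2}$ and $\delta\in(0,\delta_*]$, drawing from $\pi_1$ is a $\delta$-sampler. With $\delta=\delta_*$, the measure (3) is an unbiased estimator. For every model in $\mathcal M(\epsilon,\kappa)$, both have expected cost at most $Cw$, where*
$$w=dT^2(s\vee r_\delta)^2\,\log\big(e+\log_+(r_\delta/s)\big).$$

**Lemma 16.** *Conditionally on the earlier levels, level $k$ has the following properties.*

*(i) If $B$ denotes the ball in line 4, then $\mathbb E[\mathbb I\{\text{pass}\}\,\Pi(B^c)]\le2e^{-2\Lambda_k}$.*

*(ii) If $s_k>r_\delta$, then the level fails with probability at most $e^{-2\Lambda_k}\le2^{-16}$.*

*Proof.* By Lemma 10, $\|\nabla(\ell_n-\ell)\|\le\lambda_k/8$ except with probability at most $e^{-2\Lambda_k}$. We work on this event.

If the level passes, apply Lemma 11 with $Q=\Pi_n$, $Q'=\Pi$, $a=0$ and $V=\lambda_k|\theta-z|/2$. This gives
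$$\int e^{\lambda_k|\theta-z|/4}\,\Pi(\mathrm d\theta)\le e^{2\Lambda_k}.$$
Hence $\Pi(B^c)\le e^{-2\Lambda_k}$, which proves (i).

If $s_k>r_\delta$, choose $z_*$ such that $x=|\theta-z_*|/s_k$ satisfies $\Pi(e^{H_\delta(x)})\le2$. Put $V=\lambda_k|\theta-z_*|=\sqrt L\,x$. Since $V\le L+H_\delta(x)$, we have $\Pi(e^V)\le2e^L\le e^{2\Lambda_k}$. Lemma 11 gives $\Pi_n(e^{V/2})\le e^{2\Lambda_k}$, so the level passes. ∎

**Lemma 17.** *For each $i\ge1$, we have $\mathbb E\,\Pi(B_i^c)\le4\delta^{2i}$. The expected cost of generating $B_1,\dots,B_i$ and one draw from $\pi_i$ is at most $C6^iw$.*

*Proof.* Sum Lemma 16(i) over the level at which $B_i$ is produced. This gives
$$\mathbb E\,\Pi(B_i^c)\le\sum_{k\ge1}2e^{-2iL}k^{-2}\le4\delta^{2i}.$$

Let $k_*$ be the first level with $s_k>r_\delta$, and put $W=dT^2s_{k_*}^2(1+\log k_*)$. Then $W\le Cw$. Let $\tau$ be the level which produces $B_i$, and put $m=(\tau-k_*)\vee0$.

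We have $m\le i+F$, where $F$ counts the failures from level $k_*$ up to level $\tau$. By Lemma 16(ii), $F$ is stochastically dominated by a sum of $i$ independent geometric variables, each of which is at least $j$ with probability $2^{-16j}$. Hence $\mathbb E5^F\le1.01^i$, and
$$\mathbb E[(i+m)4^m]\le Ci\,\mathbb E5^m\le C6^i.\tag{4}$$

*Cost of the balls.* Given the past, level $k$ takes at most $CdT^2s_k^2\Lambda_k/L$ expected calls. For $k\le\tau$ we have $\Lambda_k/L\le i+m+\log k_*$. Also $\sum_{k\le\tau}s_k^2\le2\cdot4^ms_{k_*}^2$. By (4), the expected total is at most $C6^iW$.

*Cost of the draw.* By Theorem 12, this is at most $Cd(T+T^2R^2)$, where $R=r_0(\Pi(\cdot\mid B_i))$. A ball produced at level $k$ has radius $\rho_k=16\Lambda_ks_k/\sqrt L$.

Suppose first that $\Pi(B_i)\ge1/2$. Choose $z_*$ such that $x=|\theta-z_*|/s_{k_*}$ satisfies $\Pi(e^{H_\delta(x)})\le2$. Then $\Pi(x>2)\le2e^{-4}<1/2$, so $B_i$ contains a point with $x\le2$. Hence $x\le2+2\rho_\tau/s_{k_*}$ on $B_i$. There,
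$$x^2=\big(1\vee x/\sqrt L\big)H_\delta(x)\le\gamma H_\delta(x),\qquad\gamma:=33\cdot2^m\Lambda_\tau/L.$$
It follows that $\Pi(e^{x^2/\gamma}\mid B_i)\le4$, and Jensen's inequality gives $R^2\le2\gamma s_{k_*}^2$. By (4), this case contributes at most $C6^iW$.

If $\Pi(B_i)<1/2$, we use the trivial bound $R^2\le\rho_\tau^2/\log2$. By Lemma 16(i), level $k$ produces such a ball with conditional probability at most $4e^{-2\Lambda_k}$. Since $e^{-2\Lambda_k}\rho_k^2\le Cs_k^2$, this case contributes at most
$$CdT^2\,\mathbb E\sum_{k\le\tau}s_k^2\le C6^iW.\qquad∎$$

*Proof of Theorem 15.* For every measurable $E$ we have $|\pi_i(E)-\pi(E)|\le\Pi(B_i^c)$. By Lemma 17, a draw from $\pi_1$ has error at most $4\delta^2\le\delta$ and expected cost at most $Cw$.

Consider (3) with $|h|\le1$. Given the balls, $J=i$ and $D=0$, the draws $S$ and $\tilde S$ have the same law. Therefore
$$\mathbb E\big[D\{h(S)-h(\tilde S)\}\mid J=i\big]=\mathbb E\pi_{i+1}(h)-\mathbb E\pi_i(h).$$
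Moreover,
$$\mathbb P(D=1\mid J=i)\le2\,\mathbb E\big[\Pi(B_i^c)+\Pi(B_{i+1}^c)\big]\le16\cdot2^{-16i}.$$
The last term of (3) thus has second moment at most $\sum_i64\cdot2^{-16i}/p_i<1/100$. It follows that $\mathbb E[\hat\mu(h)^2]\le1.1^2<2$. The mean telescopes to $\lim_i\mathbb E\pi_i(h)=\pi(h)$. The expected cost is at most $C\sum_ip_i6^{i+1}w\le Cw$. ∎

## 6. Lower bound

We hide a small tilt of the likelihood in an extra coordinate of the state. An algorithm which makes few calls cannot detect the tilt, so it can be valid only if the tilt does not move the posterior much. This bounds the moment generating function of $\Pi$. The change of measure is the standard one from sequential testing (Wald, 1945; Kaufmann, Cappé and Garivier, 2016).

**Theorem 18.** *Let $\ell$ be the log-likelihood of a model in $\mathcal M(3\epsilon,\kappa-1)$. Every $\delta$-sampler with $\delta\in[0,\delta_*]$ has cost at $\ell$ at least $cd^{-2}(T+T^2r_\delta^2)$. Every unbiased estimator has cost at $\ell$ at least $cd^{-2}(T+T^2r_*^2)$.*

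*Proof.* Let $n$ be the cost at $\ell$. Then $n\ge T$, and we may assume $n<\infty$. For an unbiased estimator, set $\delta=\delta_*$ in the notation $H_\delta$ and $r_\delta$.

*The perturbed models.* Fix a coordinate $j$. Let $m_j$ be a median of $\theta_j$ under $\Pi$, and put $\phi(\theta)=(\theta_j-m_j)/2$, so that $|\phi|\le1/2$.

Divide $[0,1]$ into $M$ equal cells, and let $\xi:[0,1]\to\{-1,1\}$ be constant on each cell. On $\mathsf X\times[0,1]$, consider the measures $\nu_t\otimes\mathrm{Leb}$ and the weights
$$\bar q_t^\theta\big((x,v),(x',v')\big)=\tfrac23\,q_t^\theta(x,x')\,\big(1+\xi(v')\phi(\theta)\big).$$
The extra factor lies in $[1/3,1]$, and its logarithm has gradient and Hessian bounded by one. So this model belongs to $\mathcal M(\epsilon,\kappa)$. If $\xi$ has mean $u$, its parameter posterior is
$$\Pi_u=\frac{(1+u\phi)^T}{G(u)}\,\Pi,\qquad G(u)=\Pi\big((1+u\phi)^T\big).$$
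For $u=0$ its log-likelihood is $\ell$ plus a constant, so the expected number of calls is at most $n$.

Fix a rational $u$ with $0<|u|\le1/4$, and let $E=\{\theta:u\phi(\theta)\le0\}$. Then
$$\Pi(E)\ge\tfrac12,\qquad\Pi_u(E)\le\frac1{G(u)},\qquad\Pi(e^{Tu\phi})\le e^{Tu^2/4}G(u).\tag{5}$$
The last bound uses $\log(1+y)\ge y-y^2$ for $|y|\le1/2$.

*The information in a run.* Take $M$ large, with $M/8$ and $M(1+u)/2$ integers. Let $\mathbb P_0$ and $\mathbb P_u$ be the laws of a run, including its internal randomness, when $\xi$ is uniform among the sign patterns with mean $0$ and $u$, respectively. Interrupt the run if it asks for more than $M/8$ calls. Under $\mathbb P_0$, this has probability at most $8n/M$.

Each call reveals the sign of at most one new cell, and nothing else about $\xi$. Suppose that fewer than $M/8$ cells have been revealed. Let $p$ and $p'$ be the conditional probabilities of a plus sign in the next cell under the two laws. Then $|p-p'|\le4|u|/7$ and $p'\in[1/4,3/4]$. The relative entropy of this step is at most
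$$\frac{(p-p')^2}{p'(1-p')}\le2u^2.$$
By the chain rule, the laws $\mathbb P_0'$ and $\mathbb P_u'$ of the interrupted runs satisfy
$$\mathrm{KL}(\mathbb P_0'\,\|\,\mathbb P_u')\le2u^2n.\tag{6}$$

Put $X_j=T\phi/(3\sqrt n)$. We show, for both types of algorithm, that
$$\Pi(|X_j|>x)\le32\,e^{-H_\delta(x)/16}\qquad\text{for all }x\ge0.\tag{7}$$

*Samplers.* Let $E'$ be the event that the run is not interrupted and outputs a parameter in $E$. For large $M$, (5) gives
$$\mathbb P_0'(E')\ge\tfrac12-\delta-8n/M\ge\tfrac13,\qquad\mathbb P_u'(E')\le1/G(u)+\delta.$$
By data processing, the relative entropy in (6) is at least $\mathbb P_0'(E')\log(1/\mathbb P_u'(E'))-\log2$. Hence
$$1/G(u)+\delta\ge\tfrac18e^{-6u^2n}.$$
If $u^2n\le L/12$, then $\delta\le\sqrt\delta/16\le e^{-6u^2n}/16$, and so $G(u)\le16e^{6u^2n}$. By (5) and $n\ge T$,
$$\Pi(e^{Tu\phi})\le16\,e^{7u^2n}\qquad\text{whenever }u^2n\le L/12.$$
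This extends to all real $|u|\le1/4$ in that range by continuity. For $|u|>1/4$ it holds trivially, because $Tu\phi\le2Tu^2$.

Thus $\Pi(e^{\lambda X_j})\le16e^{\lambda^2}$ for $|\lambda|\le\sqrt L/2$. Chernoff's bound with $\lambda=\pm(x\wedge\sqrt L)/2$ gives $\Pi(|X_j|>x)\le32e^{-H_\delta(x)/4}$, which implies (7).

*Unbiased estimators.* Let $\mathsf h^2=\int(\sqrt{\mathrm d\mathbb P_0}-\sqrt{\mathrm d\mathbb P_u})^2$. The corresponding quantity for the interrupted runs is at most the relative entropy in (6). The event of interruption contributes at most $\sqrt{8n/M}$ to $\int\sqrt{\mathrm d\mathbb P_0'\,\mathrm d\mathbb P_u'}$. Therefore
$$\mathsf h^2\le2u^2n+2\sqrt{8n/M}.$$
The statistic $\hat\mu(\theta\in E)$ has means $\Pi(E)$ and $\Pi_u(E)$ under the two laws, and second moments at most 2. The Cauchy–Schwarz inequality gives $|\Pi(E)-\Pi_u(E)|^2\le8\mathsf h^2$. Letting $M\to\infty$, we obtain
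$$|\Pi(E)-\Pi_u(E)|\le4|u|\sqrt n.$$
For $|u|\le1/(16\sqrt n)$, (5) now gives $G(u)\le4$ and $\Pi(e^{Tu\phi})\le5$. By continuity, $\Pi(e^{\pm3X_j/16})\le5$. Since $H_{\delta_*}(x)\le3x$, the bound (7) follows.

*From coordinates to the radius.* Let $m=(m_1,\dots,m_d)$ and $R=T|\theta-m|/(6\sqrt{dn})$. Then $R\le\max_j|X_j|$. A union bound in (7), followed by integration, gives
$$\Pi(e^{H_\delta(R)/32})\le1+32d.$$
Put $b=32\log_2(1+32d)$. Since $H_\delta(R/b)\le H_\delta(R)/b$, Jensen's inequality gives $\Pi(e^{H_\delta(R/b)})\le2$. Projecting $m$ onto $\Theta$ can only decrease $R$. Hence $r_\delta\le6b\sqrt{dn}/T$. Finally, $b^2$ is at most an absolute multiple of $d$, and $n\ge T$, so the theorem follows. ∎

The proof still applies if the algorithm is told the original model in full. Only the function $\xi$ has to be unknown.

## 7. Examples

In this section $d$ is fixed, the models belong to $\mathcal M(3\epsilon,\kappa-1)$, and $\asymp$ hides constants that do not depend on $T$ or $\delta$.

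**Example 19** (Choice between two models). Join two sets of strongly mixing weights by $q_t^\theta=(q_t^0)^{1-\theta}(q_t^1)^\theta$, with $\Theta=[0,1]$. Let the prior be supported on $\{0,1\}$, and let $\Delta$ be the absolute log posterior odds. The less likely model has mass $p=1/(1+e^\Delta)$.

Taking $z$ at the more likely model shows that $H_\delta(1/s)\le\log(1+1/p)$ is sufficient in Definition 5. Every $z$ is at distance at least $1/2$ from one of the two points, so $H_\delta(1/(2s))\le\log(2/p)$ is necessary. Both logarithms are of order $1+\Delta$. Theorem 6 therefore gives
$$\mathcal C_\delta\asymp T+T^2\,\frac{(1+\Delta)\wedge\log(1/\delta)}{(1+\Delta)^2},\qquad\mathcal C_{\rm unb}\asymp T+\frac{T^2}{(1+\Delta)^2}.$$

| Evidence | Unbiased | Error $\delta$ | Perfect |
|---|---|---|---|
| $\Delta\asymp T$ | $T$ | $T$ | $T$ |
| $\Delta\asymp\sqrt T$ | $T$ | $T\,\big(\log(1/\delta)\wedge\sqrt T\big)$ | $T^{3/2}$ |
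| $\Delta=O(1)$ | $T^2$ | $T^2$ | $T^2$ |

The middle row is the usual situation for two distinct but equally misspecified models (compare Vuong, 1989). For instance, let the observations be independent and identically distributed, and let both models have independent and identically distributed states. Then $\ell(1)-\ell(0)$ is a sum of bounded independent terms. If these have mean zero and positive variance, then $\Delta$ is of order $\sqrt T$ in probability, by the central limit theorem.

**Example 20** (Regular and singular maxima). Let the prior have a density which is bounded above and away from zero. Suppose that, for some $\theta_*\in\Theta$ and constants $\alpha\ge2$ and $c_1,c_2>0$,
$$-c_2\big(1+T|\theta-\theta_*|^\alpha\big)\le\ell(\theta)-\ell(\theta_*)\le c_2-c_1T|\theta-\theta_*|^\alpha\qquad\text{for all }\theta\in\Theta.$$
The posterior density of $y=T^{1/\alpha}(\theta-\theta_*)$ is then bounded by a constant multiple of $e^{-c_1|y|^\alpha}$. The decay gives $r_0=O(T^{-1/\alpha})$. The boundedness of the density gives a lower bound of the same order for $r_*$. Hence
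$$\mathcal C_\delta\asymp\mathcal C_{\rm unb}\asymp T^{2-2/\alpha}\qquad\text{for all }\delta\in[0,\delta_*].$$
Here exactness costs only a constant factor. A regular maximum gives order $T$, and a quartic one gives order $T^{3/2}$.

## Appendix A. Unbiased estimator of the log-likelihood function

We prove Lemma 9. The plan is to draw exactly from the filter in such a way that the simulated states do not depend on $\theta$, and then to average over the remaining coin tosses. The regeneration argument is a form of coupling from the past; compare Murdoch and Green (1998) and Whiteley and Lee (2016). We omit $\theta$ from the notation until it is needed.

**Rejection with a predetermined number of candidates.** Suppose that we want a draw from the law proportional to $\omega(y)\mu(\mathrm dy)$, where $\epsilon\le\omega\le1$. Draw $G$ with $\mathbb P(G=j)=\epsilon(1-\epsilon)^{j-1}$ for $j\ge1$, and draw independent candidates $y_1,\dots,y_G$ from $\mu$. For each $j<G$, toss a coin with success probability
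$$\frac{\omega(y_j)-\epsilon}{1-\epsilon}.\tag{8}$$
Return the first successful candidate, or $y_G$ if there is none.

This is ordinary rejection sampling. To see this, mark each candidate of an infinite sequence independently with probability $\epsilon$, and let $G$ be the first marked index. A candidate $y$ is marked or successful with probability $\omega(y)$. Put $\gamma=(\mathbb EG^4)^{1/4}$.

**Blocks.** For $u\le v$, let
$$\mu_{u:v}(\mathrm dx_{u:v})\propto\prod_{j=u}^v\nu_j(\mathrm dx_j)\prod_{j=u+1}^vq_j(x_{j-1},x_j).$$
If $u=v$, we draw from $\nu_u$. Otherwise, let $k=\lfloor(u+v)/2\rfloor$ and apply the rejection step with weight $q_{k+1}$. Its candidates are drawn recursively from $\mu_{u:k}\otimes\mu_{k+1:v}$.

Apply Minkowski's inequality conditionally on $G$ at each level of the recursion. The number of states simulated for a block of length $m$ then has $L^4$ norm at most $(2\gamma)^{\lceil\log_2m\rceil}$. By induction, the number of coins is smaller than the number of states.

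**The last pair of states.** Fix $t$, and let $X_{1:t}$ have the law proportional to $q_1\mu_{1:t}$. Given $X_{1:u-1}$, the state $X_u$ is distributed as the first coordinate under the law proportional to
$$q_u(X_{u-1},x_u)\,\mu_{u:t}(\mathrm dx_{u:t}).$$
So $X_1,\dots,X_t$ can be generated by $t$ rejection steps, with independent candidate counts $G_1,\dots,G_t$. If $G_u=1$, step $u$ does not use $X_{u-1}$.

Let $U=\max(\{1\}\cup\{u<t:G_u=1\})$. Steps $U,\dots,t$ determine $(X_{t-1},X_t)$, or $X_1$ if $t=1$, and we perform only these. Let $N$ be the number of states that they simulate. The event $\{U\le u\}$ equals $\{G_j>1\text{ for all }u<j<t\}$, which is independent of the number of states in step $u$. Hence
$$(\mathbb EN^4)^{1/4}\le\sum_{k\ge0}(1-\epsilon)^{((k-1)\vee0)/4}\,\gamma\,(2\gamma)^{\lceil\log_2(k+1)\rceil}\le C,\tag{9}$$
uniformly in $t$. At most $N$ coins are tossed.

*Proof of Lemma 9(i).* The construction gives an exact draw from the filter at any time $t$ with at most $C$ expected calls. Draw $x_T$ in this way. For $t=T-1,\dots,1$, propose $x_t$ from the filter at time $t$, and accept it with probability $q_{t+1}(x_t,x_{t+1})\ge\epsilon$, repeating until acceptance. This is backward sampling by rejection, as in Douc, Garivier, Moulines and Olsson (2011), but with exact filters. It takes at most $CT$ expected calls. ∎

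*Proof of Lemma 9(ii).* Let $c_t(\theta,\beta)$ be the normalising constant of the model on times $1,\dots,t$ in which the last weight is replaced by $(q_t^\theta)^\beta$, where $\beta\in[0,1]$. This model also satisfies Assumptions 1 and 2. We have $c_1(\theta,0)=1$ and $c_t(\theta,0)=c_{t-1}(\theta,1)$. The derivative $\partial_\beta\log c_t(\theta,\beta)$ is the mean of $\log q_t^\theta(X_{t-1},X_t)$ under the modified model. This is the path sampling identity (Gelman and Meng, 1998).

Draw $t$ uniformly from $\{1,\dots,T\}$ and $\beta$ uniformly from $[0,1]$, and generate the last pair of the modified model as above. Telescoping over $t$ gives
$$\mathbb E\log q_t^\theta(X_{t-1},X_t)=\ell(\theta)/T.$$

Call $t$, together with all the candidate counts that are used, the *skeleton*. It determines $N$, and its law depends only on $T$ and $\epsilon$. Given the skeleton, the $N$ states are independent draws from specified measures $\nu_j$. Only the coins depend on $\theta$. Define
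$$Y^\circ(\theta)=\mathbb E\big[\log q_t^\theta(X_{t-1},X_t)\ \big|\ \text{skeleton},\ \beta,\ \text{states}\big]=\sum_bP_\theta(b)\log q_t^\theta\big(x(b),x'(b)\big).$$
Here $b$ ranges over the outcomes of the coins, $P_\theta(b)$ is the probability of $b$, and $(x(b),x'(b))$ is the pair that $b$ selects. Then $\mathbb EY^\circ=\ell/T$. The whole function $Y^\circ$ is determined by $N$ simulation calls and at most $N^2$ weight calls.

Toss the coins in their order of execution, which is fixed by the skeleton. Then $P_\theta(b)$ is a product of at most $N$ conditional probabilities, each of the form (8) or its complement. Let $\partial$ denote differentiation in a unit direction of $\theta$. Each factor has first derivative at most $2\kappa$ and second derivative at most $4\kappa^2$ in absolute value. Apply the product rule and sum over the coins from last to first. An undifferentiated factor sums to one, so
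$$\sum_b|\partial P_\theta(b)|\le4\kappa N,\qquad\sum_b|\partial^2P_\theta(b)|\le8\kappa^2N+16\kappa^2N(N-1)\le16\kappa^2N^2.$$
Since $|\log q_t^\theta|\le\log(1/\epsilon)$, the gradient and the Hessian of $Y^\circ$ are bounded by $C_1N^2$, where $C_1=16\kappa^2(1+\log(1/\epsilon))$.

Finally, draw the skeleton from its law reweighted by $N^2/\mathbb EN^2$. This is a known distribution on a countable set, so the draw needs no calls. Generate $\beta$ and the states as before, and set
$$Y=\frac{Y^\circ}{C_1N^2},\qquad A=TC_1\,\mathbb EN^2,$$
where the moments of $N$ refer to the original law. The gradient and the Hessian of $Y$ are bounded by one, and $Y$ has mean $\ell/A$. By (9), $T\le A\le CT$, and the expected number of calls is at most $2\,\mathbb EN^4/\mathbb EN^2\le C$. ∎
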